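# Structure Learning on Large Clusters: Sharp Limits of Differentiable Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed directed acyclic graphs (DAGs) are fitted to clustered data by placing a differentiable acyclicity penalty on the fixed effects and random-effect variances. We determine how heavy this penalty must be. Our setting has a fixed number of nodes $p$, unit Gaussian noise, a random effect on every edge, and bounded parameters, with the number of clusters and the cluster size $n$ both diverging. Relative to the per-observation likelihood, every fixed smooth acyclicity function needs a weight of order at least $n^g$, where the integer $g$ exceeds the directed diameter of the true graph. Below this level, global minimizers estimate the cluster-specific graphs inconsistently, whatever the $\ell_1$ penalties. For the log-determinant function, with $\ell_1$ parameters of order $o(n)$, the same order is sufficient for almost all models. On a directed path it is always $n^p$. Smaller powers of $n$ exclude only short cycles. With a fixed log-determinant weight and equal $\ell_1$ parameters of order $o(n)$, every stationary point sends the parameters of all true edges to zero. Finally, we show that penalizing shrinkage factors instead of variances lets the global minimizer recover the graph with a constant weight and no irrepresentability condition.

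## 1 Introduction

Directed acyclic graphs (DAGs) are the standard language of causal structure, and learning one from data is a combinatorial problem. Zheng et al. (2018) made the problem continuous by constructing a smooth function that vanishes exactly on acyclic matrices. In practice, such a function is added to the loss with a weight that is gradually increased (Bello et al., 2022; Ng et al., 2022). For a fixed loss, any diverging weight drives the global minimizers toward the acyclic set.

Thompson et al. (2026) extend this approach to clustered data. Their mixed DAG gives each cluster its own edge weights, drawn with means $B$ and variances $\Gamma$. To keep the cluster-specific graphs acyclic, they use the penalty

$$h(B,\Gamma):=-\log\det(I-B\odot B-\Gamma).$$

They prove that $h$ has the correct zero set and that their iterations decrease the objective. They also prove that the exactly constrained estimator is consistent for bounded cluster sizes. The weight that $h$ needs in order to act as the constraint is left open.

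We show that this weight is a high power of the cluster size $n$. The cause is a mismatch of scales. A variance of $t/n$, with $t$ a large constant, already lets an edge take nearly any fixed weight within a cluster. Yet a cycle of $\ell$ such edges costs a smooth penalty only $O(n^{-\ell})$. Cycles can therefore hide in the random effects, where they improve the fit by a constant and are almost invisible to the penalty.

Let $\tau$ be the weight on $h$ relative to the per-observation likelihood. Suppose that $p$ is fixed, every true edge has a random effect, and both the number and the size of the clusters diverge. For bounded parameters and equal $\ell_1$ parameters of order $o(n)$, we obtain the following regimes.

| Weight | Limiting behavior |
|---|---|
| $1\le\tau\ll n$ | Every stationary point fits the unconstrained regressions, and its parameters vanish on all true edges |
| $n^{r-1}\ll\tau\ll n^r$ | Global minimizers fit a best digraph with no cycle shorter than $r$ |
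| $\tau\le cn^{\underline g}$ | Global minimizers are inconsistent for the cluster-specific graphs |
| $\tau\ge Cn^{\bar g}$ | Global minimizers are consistent for the cluster-specific graphs |

The exponents $\underline g\le\bar g$ coincide for almost all models and equal $p$ on a directed path. The lower bound holds for every fixed smooth acyclicity function. We also construct an $n$-dependent penalty that works with a constant weight and whose derivatives have the smallest possible order.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 presents the lower bound and the analysis of $h$. Section 5 gives the new penalty, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Wei et al. (2020) and Ng et al. (2022) show that the usual acyclicity functions have zero gradient at every DAG, so standard finite-penalty theory does not apply. Ng et al. (2022) and Bleile et al. (2026) establish feasibility in the limit of a diverging weight. These results hold the loss fixed and do not relate the weight to the sample size.

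The closest work concerns the flatness of acyclicity functions. Nazaret et al. (2024) show that power-series constraints can vanish to order $p$ at the origin. Wu et al. (2026) study the degeneracy of smooth constraints through the sets of absent edges that complete a cycle. The Taylor expansion in our lower bound is an instance of this known flatness. In the homogeneous models of those papers, however, a nearly zero parameter has nearly no effect on the fit. For a variance component this is false, and flatness becomes a cause of statistical inconsistency.

Several other ingredients are borrowed. The ridge form of the mixed-model likelihood is classical (Robinson, 1991). Loh and Bühlmann (2014) show that the true DAG minimizes least squares among DAGs under equal noise variances, and Ng et al. (2020) observe that unconstrained least squares prefers cycles. Acyclicity functions of absolute or nonnegative weights appear in Wei et al. (2020) and Rey et al. (2026). Our sparsity penalty belongs to the concave family of Lv and Fan (2009), and the use of concavity to avoid shrinkage bias is developed by Fan and Li (2001).

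## 3 Mixed DAGs

### 3.1 Setup

Each cluster $i=1,\dots,m$ supplies a matrix $X^{(i)}\in\mathbb R^{n\times p}$ satisfying

$$X^{(i)}=X^{(i)}W_0^{(i)}+\varepsilon^{(i)}.$$

The entries of $\varepsilon^{(i)}$ are $\mathrm N(0,1)$, entry $(j,k)$ of $W_0^{(i)}$ is $\mathrm N(\beta_{jk,0},\gamma_{jk,0})$, and all these variables are independent. Digraphs have no self-loops and are identified with their edge sets. We write $\mathcal G(A)$ for the support of a matrix $A$, and $\mathbb P_m$ for the average over clusters.

**Assumption 1.** *The graph $G_0:=\mathcal G(\Gamma_0)$ is a DAG with at least one edge, and $\mathcal G(B_0)\subseteq G_0$.*

**Assumption 2.** *The model is fixed, $n\to\infty$, and $m=m_n\to\infty$.*

Assumption 1 says that every true edge carries a random effect. Assumption 2 places no restriction on the relative growth of $m$ and $n$.

### 3.2 Objective Function

Let $\beta_k$, $\gamma_k$, and $x_k$ denote the $k$th columns of $B$, $\Gamma$, and $X$. Dropping the cluster index, put $V_k:=I+X\operatorname{diag}(\gamma_k)X^\top$ and $r_k:=x_k-X\beta_k$. The loss of Thompson et al. (2026) is

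$$l(B,\Gamma):=m\,\mathbb P_m\sum_{k=1}^p\left(\log\det V_k+r_k^\top V_k^{-1}r_k\right).$$

As in their statistical analysis, the parameters range over a box. Let $\mathcal K$ contain the pairs with zero diagonals, $|\beta_{jk}|\le M$, and $0\le\gamma_{jk}\le M$, where $M$ exceeds all true parameters in absolute value.

A *coupling* is a function $H:\mathcal K\to[0,\infty]$, possibly depending on $n$, that vanishes whenever $\mathcal G(B)\cup\mathcal G(\Gamma)$ is acyclic. We study

$$J(B,\Gamma):=\frac{l(B,\Gamma)}{mn}+\lambda_1\|B\|_1+\lambda_2\|\Gamma\|_1+H(B,\Gamma).\tag{1}$$

The main example is $H=\tau h$ with $\tau>0$, where $h:=\infty$ if $B\odot B+\Gamma$ has spectral radius at least one. After rescaling the sparsity parameters, this is the path-following objective of Thompson et al. (2026) with $\tau=1/(\mu mn)$, where $\mu$ is their continuation parameter. If their loss is first averaged over observations, then $\tau=1/\mu$.

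An estimate $(\hat B,\hat\Gamma)$ yields cluster-specific matrices $\hat W^{(i)}$ through best linear unbiased prediction (BLUP). Column $k$ of $\hat W$ is $\beta_k+\operatorname{diag}(\gamma_k)X^\top V_k^{-1}r_k$, evaluated at the estimate. We measure the estimation error and the distance from acyclicity by

$$\mathrm{Err}:=\mathbb P_m\|\hat W-W_0\|_F^2,\qquad \mathrm{Cyc}:=\mathbb P_m\min_{W'\text{ acyclic}}\|\hat W-W'\|_F^2.$$

Clearly $\mathrm{Cyc}\le\mathrm{Err}$.

### 3.3 Critical Girth

For a digraph $G$, regress each variable on its parents in $G$, using the distribution of one row conditional on $W_0$. Let $W_G$ be the resulting random coefficient matrix. The expected total residual variance is

$$R(G):=\mathrm E\sum_{k=1}^p\operatorname{Var}\left(x_k\mid x_{\mathrm{pa}_G(k)},W_0\right).$$

The true graph has $W_{G_0}=W_0$ and $R(G_0)=p$.

The *girth* of a digraph is the length of its shortest directed cycle, or $\infty$ if there is none. Define

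$$\begin{aligned}\underline g&:=\max\{\operatorname{girth}(G):R(G)<p\},\\ \bar g&:=\max\{\operatorname{girth}(G):R(G)<p,\text{ or }R(G)=p\text{ and }G\not\supseteq G_0\}.\end{aligned}$$

Let $d_0$ be the directed diameter of $G_0$, that is, the largest shortest-path distance from a node to one of its descendants.

**Proposition 1.** *Under Assumption 1, $d_0+1\le\underline g\le\bar g\le p$. For each $G_0$, we have $\underline g=\bar g$ for Lebesgue-almost all values of the entries of $(B_0,\Gamma_0)$ on $G_0$.*

*Proof.* See Appendix B. ∎

In particular, if $G_0$ is a directed path through all nodes, then $\underline g=\bar g=p$ for all parameter values.

## 4 Limits of Differentiable Acyclicity

### 4.1 Lower Bound

Our first theorem says that a successful smooth coupling must have large derivatives of every order up to $\underline g$.

**Theorem 2.** *Under Assumptions 1 and 2, there is $c>0$, depending only on $(B_0,\Gamma_0,M)$, with the following property. Fix an integer $1\le r\le\underline g$ and $\delta\in(0,M]$. Let $H$ be a coupling such that $\Gamma\mapsto H(0,\Gamma)$ is $C^r$ on the cube $\{0\le\gamma_{jk}\le\delta\}$, with all partial derivatives of order $r$ at most $cn^r$ in absolute value.*

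*Then, for any $\lambda_1,\lambda_2\ge0$, possibly data-dependent, every estimator whose objective value is within $c$ of $\inf_{\mathcal K}J$ satisfies*

$$\Pr(\mathrm{Err}\ge c)\to1.$$

*If also $\lambda_2\le cn$, then $\Pr(\mathrm{Cyc}\ge c)\to1$.*

*Proof.* See Appendix C. ∎

Taking $r=\underline g$ shows that any fixed acyclicity function that is smooth near the origin needs a weight of order at least $n^{\underline g}$. This covers the log-determinant, the trace exponential, and polynomial constraints. It also shows that a small penalty value certifies little. If $\tau\to\infty$ with $\tau=o(n^{\underline g})$ and $\lambda_2=o(n)$, global minimizers have $h(\hat B,\hat\Gamma)=O_p(1/\tau)$ while their fitted graphs stay far from acyclic.

### 4.2 The Log-Determinant Penalty

The next theorem identifies what the estimator fits at each intermediate scale and gives the matching upper bound.

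**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $H=\tau h$, $\lambda_1\ge0$, and $\lambda_2=o(n)$. Let $(\hat B,\hat\Gamma)$ be a global minimizer of $J$ on $\mathcal K$.*

*(a) Fix an integer $2\le r\le p+1$. Suppose $\tau/n^{r-1}\to\infty$ (not required if $r=2$) and $\tau/n^r\to0$ (not required if $r=p+1$). Put $R_r:=\min\{R(G):\operatorname{girth}(G)\ge r\}$. Then*

$$J(\hat B,\hat\Gamma)\overset p\to R_r,\qquad\min_G\mathbb P_m\|\hat W-W_G\|_F^2\overset p\to0,$$

*where $G$ ranges over the digraphs of girth at least $r$ that attain $R_r$.*

*(b) There is $C<\infty$, depending only on $(B_0,\Gamma_0,M)$, such that $\tau\ge Cn^{\bar g}$ implies $\mathrm{Err}\overset p\to0$.*

*Proof.* See Appendix D. ∎

Each further factor of $n$ in the weight thus excludes one further cycle length. When $\underline g=\bar g$, Theorems 2 and 3 locate the threshold for consistency up to a constant factor.

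### 4.3 Stationary Points

First-order methods need not find global minimizers. We call a point of $\mathcal K$ with $h<\infty$ *stationary* if $J$ has a nonnegative one-sided derivative there in every feasible direction. Let $K$ be the complete digraph, so that $W_K$ regresses each variable on all the others. We now take $\lambda_1=\lambda_2$, as in the implementation of Thompson et al. (2026).

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $H=\tau h$ with $\liminf\tau>0$ and $\tau=o(n)$, and let $\lambda_1=\lambda_2=o(n)$. Then every choice of stationary point $(\hat B,\hat\Gamma)$ satisfies*

$$\mathbb P_m\|\hat W-W_K\|_F^2\overset p\to0,\qquad\max_{e\in G_0}\left(|\hat\beta_e|+\hat\gamma_e\right)\overset p\to0.$$

*Proof.* See Appendix E. ∎

Theorem 4 covers any continuation schedule that ends at a fixed $\tau$, whatever the initialization. Asymptotically, the penalty has no effect on the fitted graphs, yet it drives the parameters of every true edge to zero.

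Thompson et al. (2026) finish by hard thresholding the parameters and refitting on the surviving edges. With a fixed threshold, this step cannot repair the global minimizer.

**Corollary 5.** *Under Assumptions 1 and 2, there is $c'>0$ such that the following holds. If $H=\tau h$ with $1\le\tau\le c'n^{\underline g}$, and $\lambda_1=\lambda_2\ge0$ is arbitrary, then every global minimizer satisfies*

$$\min_{e\in G_0}\left(|\hat\beta_e|+\hat\gamma_e\right)\overset p\to0.$$

*Proof.* See Appendix F. ∎

## 5 Shrinkage Reformulation

The obstruction disappears when variances are measured on the scale at which they affect the fit. Let $\Phi$ have entries

$$\phi_{jk}:=\frac{n\gamma_{jk}}{1+n\gamma_{jk}},$$

which is the BLUP shrinkage factor for a single standardized regressor. Put $s:=p(M+1)$ and

$$A^\dagger:=|B|+\Phi,\qquad h^\dagger:=-\log\det(I-A^\dagger/s),$$

where the absolute value is entrywise. The row sums of $A^\dagger$ are below $s$, so $h^\dagger$ is finite on $\mathcal K$. Consider the objective

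$$J^\dagger(B,\Gamma):=\frac{l(B,\Gamma)}{mn}+\lambda\|A^\dagger\|_1+\tau h^\dagger.$$

**Theorem 6.** *Under Assumptions 1 and 2, there are $\lambda_0,\tau_0>0$, depending only on $(B_0,\Gamma_0,M)$, with the following property. For fixed $\lambda\in[0,\lambda_0]$ and any $\tau\ge\tau_0$, every global minimizer of $J^\dagger$ on $\mathcal K$ satisfies $\mathrm{Err}\overset p\to0$. If $\lambda>0$, then also*

$$\Pr\left\{\mathcal G(\hat B)\cup\mathcal G(\hat\Gamma)=G_0\right\}\to1.$$

*Proof.* See Appendix G. ∎

With $\lambda=0$, the objective has the form (1) with coupling $\tau_0h^\dagger$. By the chain rule, its derivatives of order $r$ in $\Gamma$ are $O(n^r)$. It therefore attains all the bounds of Theorem 2 at once, up to constants. For example, its gradient in $\Gamma$ has order $n$, whereas a successful log-determinant penalty has a gradient of order at least $n^{\underline g}$ on the cube.

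With $\lambda>0$, the union graph is recovered without thresholding or an irrepresentability condition. We do not claim that $(\hat B,\hat\Gamma)$ itself is consistent. However, since $\mathrm{Err}\overset p\to0$, the entrywise sample means and variances of the $\hat W^{(i)}$ are consistent for $B_0$ and $\Gamma_0$.

## 6 Final Remarks

For mixed DAGs, an acyclicity function with the correct zero set can still fail to control the fitted graphs. Under our assumptions, a fixed smooth function needs a weight as large as $n^p$, while a function of the shrinkage factors needs only a constant weight. These findings do not conflict with the consistency theorem of Thompson et al. (2026), which imposes the constraint exactly and keeps cluster sizes bounded.

Our results are asymptotic, and their constants depend on the model. Apart from Theorem 4, they concern global or near-global minimizers. For weights between $n$ and $n^{\underline g}$, we have not excluded the possibility that a local solver stops at a good point. We also give no guarantee for local minimization of $J^\dagger$.

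## Appendix A. Technical Lemmas

Put $T:=(I-W_0)^{-1}$. Conditional on $W_0$, a row has covariance $\Sigma:=T^\top T$ and precision $\Omega:=(I-W_0)(I-W_0)^\top$. Let $S:=X^\top X/n$ and $\|v\|_S^2:=v^\top Sv$. We write $w_k^0$ for the columns of $W_0$, $e_k$ for the standard basis vectors, $\mathbf 1_G$ for the adjacency matrix of $G$, and $\theta_{jk}:=n\gamma_{jk}$.

Call $(j,k)$ a *back edge* if $j$ is a descendant of $k$ in $G_0$. For $j\ne k$, the entry $T_{kj}$ sums the weights of the directed paths from $k$ to $j$. It vanishes unless $(j,k)$ is a back edge. In that case it is a nonzero polynomial in nondegenerate Gaussian variables, so it is nonzero almost surely. Also,

$$\Sigma(e_k-w_k^0)=T^\top e_k,\qquad\|e_k-w_k^0\|_\Sigma^2=1.\tag{2}$$

For a nonnegative matrix $A$ with spectral radius below one and any directed cycle $\mathcal C$,

$$-\log\det(I-A)=\sum_{i\ge1}\frac{\operatorname{tr}A^i}{i}\ge\prod_{e\in\mathcal C}A_e.\tag{3}$$

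Let $\bar{\mathcal K}$ be the compact set of pairs $(B,\Phi)$ with zero diagonals, $|\beta_{jk}|\le M$, and $0\le\phi_{jk}\le1$. For such a pair and a positive definite $S$, define

$$q_k:=\min_u\left\{\|e_k-\beta_k-u\|_S^2+\sum_{j:\phi_{jk}>0}\frac{1-\phi_{jk}}{\phi_{jk}}u_j^2\right\},$$

where $u_j$ is constrained to zero if $\phi_{jk}=0$. Let $u_k$ be the minimizer, and put $w_k:=\beta_k+u_k$ and $z_k:=S(e_k-w_k)$. Denote their $j$th entries by $u_{jk},w_{jk},z_{jk}$, and let $W$ have columns $w_k$. The normal equations are

$$(1-\phi_{jk})u_{jk}=\phi_{jk}z_{jk}.\tag{4}$$

Lemma 7 expresses the loss in these coordinates.

**Lemma 7.** *The quantities $u_k,z_k,q_k$ are rational in $(S,B,\Phi)$, with denominator at least $\min\{1,\lambda_{\min}(S)\}^p$. They satisfy*

$$\frac{\partial q_k}{\partial\beta_{jk}}=-2z_{jk},\qquad\frac{\partial q_k}{\partial\phi_{jk}}=-(u_{jk}+z_{jk})^2.\tag{5}$$

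*For $n\ge p$, the matrix $W$ computed from the sample matrix $S$ is the BLUP matrix, and*

$$\frac{l}{mn}=\hat Q+\Lambda,\qquad\hat Q:=\mathbb P_m\sum_kq_k,\qquad\Lambda:=\frac1n\mathbb P_m\sum_k\log\det V_k.$$

*The term $\Lambda$ is nonnegative, is nondecreasing in every $\gamma_{jk}$, and satisfies $\sup_{\mathcal K}\Lambda\overset p\to0$.*

*Proof.* With $F:=\operatorname{diag}(\phi_k)$, equation (4) reads $\{I+F(S-I)\}u_k=FS(e_k-\beta_k)$. The determinant of this system is

$$\det(I-F+F^{1/2}SF^{1/2})\ge\min\{1,\lambda_{\min}(S)\}^p.$$

Equation (4) also gives $q_k=(e_k-\beta_k)^\top z_k$, which proves the first claim. The envelope theorem and $u_{jk}=\phi_{jk}(u_{jk}+z_{jk})$ give (5) in the interior, and continuity extends it to the boundary.

The Woodbury identity gives

$$r_k^\top V_k^{-1}r_k=\min_u\Big\{\|r_k-Xu\|^2+\sum_ju_j^2/\gamma_{jk}\Big\},$$

with the minimum attained at the BLUP. Dividing by $n$ yields $q_k$. Finally, $V_k\succeq I$ is nondecreasing in each variance, and $\log\det V_k\le p\log(1+nM\|S\|)$. Hence $\mathrm E\sup\Lambda=O(\log n/n)$. ∎

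Lemma 8 replaces the sample matrices by their population versions.

**Lemma 8.** *Let $f$ be a polynomial in the entries of $S,B,\Phi,u_k,z_k$, or $\|W-W_G\|_F^2$, or the squared distance from $W$ to the acyclic matrices. Let $f(\Sigma)$ denote the same quantity with $\Sigma$ in place of $S$. Then $\mathrm Ef(\Sigma)$ is continuous on $\bar{\mathcal K}$, and*

$$\sup_{\bar{\mathcal K}}|\mathbb P_mf(S)-\mathrm Ef(\Sigma)|\overset p\to0.$$

*Proof.* Let $\kappa$ be the largest operator norm among $S,\Sigma,S^{-1},\Sigma^{-1}$. The matrices $T$ and $T^{-1}$ are polynomials in $W_0$, and $S=T^\top S_\varepsilon T$ with $S_\varepsilon:=\varepsilon^\top\varepsilon/n$. Each diagonal entry of $S_\varepsilon^{-1}$ is distributed as $n/\chi^2_{n-p+1}$. Thus each moment of $\kappa$ is bounded for large $n$, and $\mathrm E\|S-\Sigma\|^2=O(1/n)$.

The segment from $S$ to $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. By Lemma 7, there is a constant $a$ such that $|f(S)-f(\Sigma)|\le a\kappa^a\|S-\Sigma\|$ on $\bar{\mathcal K}$. This bound has mean $O(n^{-1/2})$.

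It remains to average $f(\Sigma)$ over the iid matrices $W_0^{(i)}$. This function is continuous on a compact parameter set and has an integrable envelope. Under those conditions, the sample mean converges uniformly in probability to its expectation, which is continuous (Newey and McFadden, 1994, Lemma 2.4). ∎

Define $Q(B,\Phi):=\mathrm E\sum_kq_k(\Sigma)$. Lemma 8 applies to $\hat Q$ and, by (5), to its gradient. Fix $C_0>\sup_{\bar{\mathcal K}}\|\nabla Q\|_1$, so that $Q$ is $C_0$-Lipschitz in the maximum norm. Whenever we discuss $Q$ or a limit point, the quantities $W,u_k,z_k$ are computed from $\Sigma$.

**Convention.** We use only finitely many of these uniform limits. By the subsequence criterion for convergence in probability, we may assume that they hold almost surely and fix a sample point. By compactness, it then suffices to treat an arbitrary subsequence along which $(\hat B,\hat\Phi)$ converges to some $(B_*,\Phi_*)\in\bar{\mathcal K}$.

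Lemma 9 collects the properties of $Q$.

**Lemma 9.** *There is $c_0>0$ such that the following hold on $\bar{\mathcal K}$.*

*(i) If $W$ is almost surely acyclic, then $Q\ge p$, with equality only if $W=W_0$ almost surely.*

*(ii) $Q(0,\mathbf 1_G)=R(G)$. If $(B,\Phi)$ vanishes outside $G$, then $Q\ge R(G)$, with equality only if $W=W_G$ almost surely.*

*(iii) $W_{G_0}=W_0$ and $R(G_0)=p$. If $G$ contains $G_0$ and a back edge, then $R(G)<p$.*

*(iv) If $(B,\Phi)$ vanishes on all back edges, then $Q\ge p+c_0\sum_{e\in G_0}(1-\phi_e)$. In this case, $Q=p$ only if $W=W_0$ almost surely.*

*Proof.* (i) We have $\sum_kq_k\ge\operatorname{tr}\{(I-W)^\top\Sigma(I-W)\}$. The matrix in braces has determinant one. Its trace is therefore at least $p$, with equality only if $(I-W)(I-W)^\top=\Omega$.

Suppose equality holds, and let $k$ be a sink of $W_0$. Then $\Omega_{kk}=1$, so row $k$ of $W$ also vanishes. Consequently, $\Omega e_k=e_k-w_k=e_k-w_k^0$. Subtract the common term $(e_k-w_k)(e_k-w_k)^\top$ from both factorizations, delete node $k$, and induct. This gives $W=W_0$.

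(ii) Column $k$ of $W_G$ is the unique minimizer of $\|e_k-w\|_\Sigma^2$ over vectors supported on $\mathrm{pa}_G(k)$. Both claims follow.

(iii) By (2), $w_k^0$ solves the normal equations on the parents of $k$ and has residual variance one. If $(j,k)$ is a back edge, adding the best multiple of $e_j$ lowers this variance to $1-T_{kj}^2/\Sigma_{jj}$. This is below one almost surely.

(iv) The vector $w_k-w_k^0$ vanishes at $k$ and at its descendants. By (2),

$$\|e_k-w_k\|_\Sigma^2=1+\|w_k-w_k^0\|_\Sigma^2,$$

which proves the second claim. Now use $\|v\|_\Sigma^2\ge v_j^2/\Omega_{jj}$ and $\Omega_{jj}\ge1$. Minimizing over $u_{jk}$ gives, for each parent $j$ of $k$ with $\phi_{jk}<1$,

$$q_k-1\ge\frac{(w^0_{jk}-\beta_{jk})^2}{\Omega_{jj}+\phi_{jk}/(1-\phi_{jk})}\ge(1-\phi_{jk})\frac{(w^0_{jk}-\beta_{jk})^2}{\Omega_{jj}}.$$

The outer inequality also holds when $\phi_{jk}=1$. Average over the parents and sum over $k$. The first claim follows with

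$$c_0:=\frac1p\min_{(j,k)\in G_0}\ \min_{|b|\le M}\mathrm E\frac{(w_{jk}^0-b)^2}{\Omega_{jj}},$$

which is positive by Assumption 1. ∎

Lemma 10 shows that a good fit without strong short cycles must use every true edge.

**Lemma 10.** *There is $\epsilon_0\in(0,1)$ with the following property. If $Q(B,\Phi)\le p+\epsilon_0$ and the digraph $G:=\{e:|\beta_e|+\phi_e>\epsilon_0\}$ has girth greater than $\bar g$, then $\phi_e>1/2$ for all $e\in G_0$.*

*Proof.* Choose $\epsilon_0$ so that $(1+C_0)\epsilon_0$ is smaller than $c_0/2$ and than each of the finitely many positive values of $R(G')-p$. Set the entries outside $G$ to zero. The resulting point has $Q\le p+(1+C_0)\epsilon_0$, so $R(G)\le p$ by Lemma 9(ii).

The definition of $\bar g$ now gives $R(G)=p$ and $G\supseteq G_0$. By Lemma 9(iii), $G$ contains no back edge. Apply Lemma 9(iv) to the modified point, whose entries on $G_0$ are unchanged. ∎

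## Appendix B. Proof of Proposition 1

Choose a descendant $j$ at distance $d_0$ from some node $k$. The digraph $G_0\cup\{(j,k)\}$ has girth $d_0+1$, and Lemma 9(iii) gives it $R<p$. Hence $d_0+1\le\underline g\le\bar g$.

If $G$ is acyclic and $R(G)\le p$, then Lemma 9(i) gives $R(G)=p$ and $W_G=W_0$ almost surely. Thus $G\supseteq G_0$. Every digraph in the definition of $\bar g$ therefore has a cycle, and $\bar g\le p$.

Finally, fix $G\not\supseteq G_0$. The quantity $R(G)$ is the Gaussian expectation of a continuous function of $W_0$ with polynomial growth. It is therefore real analytic in the means and positive variances on $G_0$.

Pick $(j,k)\in G_0\setminus G$, let $B_0$ have the single nonzero entry $\beta_{jk,0}=1$, and let $\Gamma_0\to0$. In the limit, node $k$ has residual variance $2$, node $j$ has at least $1/2$, and all other nodes have $1$. Hence $R(G)-p$ is not identically zero, and its zero set is Lebesgue null. Outside the finite union of these sets, $\underline g=\bar g$. ∎

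## Appendix C. Proof of Theorem 2

Choose $G$ of girth $\underline g$ with $R(G)=p-4\eta$, where $\eta>0$. By continuity, there is $t\ge1$ such that

$$Q\left(0,\tfrac t{1+t}\mathbf 1_G\right)\le p-3\eta.$$

Put $c_1:=\eta/\{2(p^2t)^p\}$. We will take $c\le\min(c_1,\eta)$. Passing to a subsequence, we may assume that one of the following two cases holds throughout.

**Part 1: $\lambda_2\le c_1n$.** Let $\Gamma^\circ:=(t/n)\mathbf 1_G$, which lies in the cube for large $n$.

Consider a partial derivative of $H(0,\cdot)$ at the origin, of order below $r$, in coordinates belonging to $G$. It involves fewer than $\underline g$ edges of $G$, and these edges contain no cycle. The coupling is identically zero on the face of the cube that they span, so the derivative is zero. Taylor's theorem along the ray to $\Gamma^\circ$ gives

$$H(0,\Gamma^\circ)\le c_1n^r\|\Gamma^\circ\|_1^r\le c_1(p^2t)^r\le\eta/2.$$

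Also $\lambda_2\|\Gamma^\circ\|_1\le c_1p^2t\le\eta/2$. Hence $J(0,\Gamma^\circ)\le p-2\eta+o(1)$. Since $J\ge\hat Q$, the limit point satisfies

$$Q(B_*,\Phi_*)\le p-\eta.\tag{6}$$

On the compact set $\{Q\le p-\eta\}$, Lemma 9(i) shows that $W$ is cyclic with positive probability. The acyclic matrices form a closed set, so the continuous limit of $\mathrm{Cyc}$ is positive there. Let $c_2>0$ be its minimum. Then $\liminf\mathrm{Err}\ge\liminf\mathrm{Cyc}\ge c_2$.

**Part 2: $\lambda_2>c_1n$.** Comparison with the origin gives

$$\lambda_2\|\hat\Gamma\|_1\le J(0,0)+\eta\to\mathrm E\operatorname{tr}\Sigma+\eta.$$

Thus all $\hat\theta_e$ are eventually bounded by a constant depending only on the model. The limit point lies in a fixed compact subset of $\bar{\mathcal K}$ on which every $\phi_e<1$.

Suppose $W=W_0$ almost surely at a point of this subset. For $(j,k)\in G_0$, equation (2) gives $z_{jk}=0$, and then (4) gives $u_{jk}=0$. Hence $w^0_{jk}=\beta_{jk}$ almost surely, contradicting $\gamma_{jk,0}>0$. The continuous limit of $\mathrm{Err}$ therefore has a positive minimum $c_3$ on the subset.

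Any positive $c<\min(c_1,c_2,c_3,\eta)$ proves both claims. ∎

## Appendix D. Proof of Theorem 3

Write $\hat A:=\hat B\odot\hat B+\hat\Gamma$. For fixed $t$, the point $(0,(t/n)\mathbf 1_G)$ has $\ell_1$ penalty $o(1)$. Its value of $h$ is zero if $G$ is acyclic. If $G$ has girth at least $r$, the series in (3) shows that this value is $O(n^{-r})$.

Taking $G=G_0$ and then letting $t\to\infty$ shows that $\limsup J(\hat B,\hat\Gamma)\le p$. In particular, $\tau h(\hat B,\hat\Gamma)\le p+1$ eventually. By (3), every cycle $\mathcal C$ of length $\ell$ then satisfies

$$\prod_{e\in\mathcal C}\left(n\hat\beta_e^2+\hat\theta_e\right)\le\frac{(p+1)n^\ell}{\tau}.\tag{7}$$

**Part 1: Claim (a).** The same comparison, with a digraph attaining $R_r$, gives $\limsup J(\hat B,\hat\Gamma)\le R_r$.

For $2\le\ell<r$, the right side of (7) tends to zero. Every cycle of such a length therefore has an edge with $\beta_{*,e}=\phi_{*,e}=0$. The support $G$ of $(B_*,\Phi_*)$ thus has girth at least $r$. By Lemma 9(ii),

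$$R_r\le R(G)\le Q(B_*,\Phi_*)\le\liminf J(\hat B,\hat\Gamma)\le\limsup J(\hat B,\hat\Gamma)\le R_r.$$

Equality holds throughout. Hence $G$ attains $R_r$, and $W=W_G$ almost surely at the limit point. Lemma 8 completes the claim.

**Part 2: Claim (b).** Take $C>\max\{C_0,(p+1)\epsilon_0^{-p}\}$. By (7), every cycle of length at most $\bar g$ has an edge with $\beta_{*,e}=0$ and $\phi_{*,e}\le\epsilon_0$. Since $Q(B_*,\Phi_*)\le p$, Lemma 10 gives $\phi_{*,e}>1/2$ on $G_0$. Thus $\hat\gamma_e\ge1/n$ on $G_0$ eventually.

Each back edge $f$ closes a cycle with at most $d_0\le\bar g-1$ true edges. By (3),

$$\tau h(\hat B,\hat\Gamma)\ge Cn^{\bar g}\,n^{-(\bar g-1)}\hat A_f=C\left(n\hat\beta_f^2+\hat\theta_f\right).$$

The left side is bounded, so $\beta_{*,f}=0$.

Let $\xi$ be the largest value of $\phi_{*,f}$ over back edges. Setting these entries to zero changes $Q$ by at most $C_0\xi$, so Lemma 9(iv) gives $Q(B_*,\Phi_*)\ge p-C_0\xi$. As $\hat\theta_f\ge\hat\phi_f$, we obtain

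$$p\ge Q(B_*,\Phi_*)+C\xi\ge p+(C-C_0)\xi.$$

Hence $\xi=0$ and $Q(B_*,\Phi_*)=p$. Lemma 9(iv) gives $W=W_0$ almost surely, so $\mathrm{Err}\to0$. ∎

## Appendix E. Proof of Theorem 4

We omit hats, write $\lambda$ for the common sparsity parameter, and let $C$ denote constants independent of $n$. Put $A:=B\odot B+\Gamma$ and $N:=(I-A)^{-1}$. For $e=(j,k)$, define

$$D_e:=N_{kj},\qquad y_e:=\lambda+\tau D_e,\qquad v_e:=\mathbb P_mz_e^2,\qquad a_e:=\frac1n\mathbb P_m\,x_j^\top V_k^{-1}x_j.$$

Since $V_k\succeq I+\gamma_ex_jx_j^\top$, we have $0\le a_e\le\min(C,1/\theta_e)$. Equation (4) gives $u_e=\theta_ez_e$. By Lemma 8, the quantities $v_e$, $\theta_ev_e=\mathbb P_mu_ez_e$, and $\theta_e^2v_e=\mathbb P_mu_e^2$ are all at most $C$.

By (5), the derivative of $J$ in $\gamma_e$ is $a_e+y_e-nv_e$. The derivative of its smooth part in $\beta_e$ is $2\tau D_e\beta_e-2\mathbb P_mz_e$. Stationarity therefore implies

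$$y_e\le nv_e\quad\text{if }\gamma_e>0,\tag{8}$$

$$nv_e\le a_e+y_e\quad\text{if }\gamma_e<M,\tag{9}$$

$$\lambda+2\tau D_e|\beta_e|\le2\sqrt{v_e}\quad\text{if }\beta_e\ne0.\tag{10}$$

**Part 1: The entries of $N$ are bounded.** Multiplying (8) by $\gamma_e$ and (10) by $|\beta_e|$ gives $\tau A_eD_e\le C$. Hence

$$N_{jj}=1+\sum_kA_{jk}N_{kj}\le1+C/\tau\le C.$$

Every walk from $k$ to $j$ decomposes into a simple path with a closed walk attached at each of its vertices. Summing over simple paths $P$ from $k$ to $j$ gives

$$N_{kj}\le\sum_P\prod_{e\in P}A_e\prod_{i\in P}N_{ii}\le C.$$

Thus $y_e=o(n)$ for every $e$.

**Part 2: The fitted graphs.** If $\gamma_e<M$, inequality (9) gives $v_e=o(1)$. If $\gamma_e=M$, then $v_e\le C/(nM)^2$. At the limit point, therefore, $z_{jk}=0$ almost surely for all $j\ne k$. These are the normal equations of the complete digraph, so $W=W_K$. This proves the first claim.

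**Part 3: The true edges.** Fix $e=(j,k)\in G_0$ and let $f:=(k,j)$. The entries of $W_K$ at $e$ and $f$ are $-\Omega_{jk}/\Omega_{kk}$ and $-\Omega_{jk}/\Omega_{jj}$.

Hold the other true weights fixed and write $w:=w^0_{jk}$. Then $\Omega_{jk}=b-w$ and $\Omega_{jj}=b'+w^2$, where $b$, $b'$, and $\Omega_{kk}$ do not depend on $w$. Both entries of $W_K$ are nonconstant in $w$ and so have positive variance.

By Part 2, there is $c_4>0$ such that, eventually,

$$\theta_e^2v_e=\mathbb P_mu_e^2\ge c_4,\qquad\theta_f^2v_f=\mathbb P_mu_f^2\ge c_4.$$

Since $v_e,v_f\to0$, both $\theta_e$ and $\theta_f$ diverge. Moreover, $D_e=N_{kj}\ge\gamma_f$, so

$$ny_e\ge\tau\theta_f\to\infty.$$

By (8), $y_e\le nv_e\le C/(n\gamma_e^2)$. Hence $\gamma_e^2\le C/(ny_e)\to0$.

For the fixed effect, note that $a_e\le1/\theta_e\le\gamma_env_e/c_4$, which is eventually at most $nv_e/2$. Inequality (9) then gives $nv_e\le2y_e$. If $\beta_e\ne0$, inequality (10) yields

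$$\min(1,2|\beta_e|)\,y_e\le2\sqrt{2y_e/n}.$$

Thus $\min(1,2|\beta_e|)\le\sqrt{8/(ny_e)}\to0$, proving the second claim. ∎

## Appendix F. Proof of Corollary 5

Choose $c'$ so that $\tau h$ meets the condition of Theorem 2 with $r=\underline g$ and $\delta=\min\{M,1/(2p)\}$. Pass to a subsequence on which $\lambda:=\lambda_1$ and $\tau/n$ converge in $[0,\infty]$. The minimum of $J$ is at most $J(0,0)=O(1)$. If $\lambda\to\infty$, all estimated parameters therefore vanish. Otherwise $\lambda$ is bounded, and there are three cases.

If $\tau/n\to0$, Theorem 4 applies, since a global minimizer is stationary.

Suppose $\tau/n$ has a finite positive limit. Part 1 of Appendix D with $r=2$ shows that the limit point has $Q=R(K)$, and so $W=W_K$. Let $f$ be the reverse of a true edge $e$. Then $z_f=0$, while $u_f$ has positive variance by Part 3 of Appendix E. Equation (4) forces $\phi_{*,f}=1$, so $\hat\theta_f\to\infty$. Applying (3) to the cycle $\{e,f\}$ gives

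$$\hat A_e=O\{n/(\tau\hat\theta_f)\}\to0.$$

Finally, suppose $\tau/n\to\infty$ and $\min_{e\in G_0}\hat A_e$ stays bounded away from zero along a subsequence. By (3), each back edge has $\hat A_f=O(1/\tau)=o(1/n)$. The limit point then vanishes on all back edges, so $Q(B_*,\Phi_*)\ge p$ by Lemma 9(iv). This contradicts (6). ∎

## Appendix G. Proof of Theorem 6

Take

$$\lambda_0:=\min\{\epsilon_0/p^2,\ c_0/2\},\qquad\tau_0>\max\{(p+1)(s/\epsilon_0)^p,\ C_0(2s)^p\}.$$

At $(0,\Gamma_0)$ we have $\Phi\to\mathbf 1_{G_0}$, so $J^\dagger(0,\Gamma_0)\to p+\lambda|G_0|$. With $A_*:=|B_*|+\Phi_*$, the limit point satisfies

$$Q(B_*,\Phi_*)+\lambda\|A_*\|_1-\tau_0\log\det(I-A_*/s)\le p+\lambda|G_0|\le p+\epsilon_0.\tag{11}$$

**Part 1: No false negatives.** By (3) and (11), every cycle has

$$\prod_eA_{*,e}\le s^p(p+1)/\tau_0<\epsilon_0^p.$$

The digraph in Lemma 10 is therefore acyclic. That lemma gives $\hat\phi_e\ge1/2$ on $G_0$ eventually.

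**Part 2: No back edges.** Let $(j,k)$ be a back edge. The true path from $k$ to $j$ and Part 1 give, at the minimizer,

$$\frac{\partial h^\dagger}{\partial A^\dagger_{jk}}=\frac1s\left[(I-A^\dagger/s)^{-1}\right]_{kj}\ge(2s)^{-p}.$$

The derivatives of $\hat Q$ are eventually bounded by $C_0<\tau(2s)^{-p}$, and $\Lambda$ is nondecreasing in $\phi_{jk}$. If $|\hat\beta_{jk}|$ or $\hat\phi_{jk}$ were positive, decreasing it slightly would lower $J^\dagger$. Both are therefore zero.

**Part 3: Estimation error.** If $\lambda=0$, then (11) and Lemma 9(iv) give $W=W_0$ at the limit point. If $\lambda>0$, they give

$$(c_0-\lambda)\sum_{e\in G_0}(1-\phi_{*,e})+\lambda\|B_*\|_1+\lambda\sum_{e\notin G_0}\phi_{*,e}\le0.$$

Hence $(B_*,\Phi_*)=(0,\mathbf 1_{G_0})$, where again $W=W_0$. In both cases $\mathrm{Err}\to0$.

**Part 4: No other false positives.** Let $\lambda>0$, and let $(j,k)\notin G_0$ not be a back edge. At the limit point, $u_{jk}=0$ and, by (2), $z_{jk}=T_{kj}=0$. By (5) and Lemma 8, the derivatives of $\hat Q$ in $\beta_{jk}$ and $\phi_{jk}$ tend to zero at the minimizer.

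The remaining terms of $J^\dagger$ increase in $|\beta_{jk}|$ and $\phi_{jk}$ at rate at least $\lambda$. Both coordinates are therefore eventually zero. Together with Parts 1 and 2, this gives $\mathcal G(\hat B)\cup\mathcal G(\hat\Gamma)=G_0$. ∎
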